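# Ranking from Pairwise Comparisons with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $n$ objects must often be inferred from noisy, passively observed comparisons that are too many or too scattered to keep in one place. With $m$ random comparisons per object, counting wins and losses gives a normalized Kendall tau error of order $m^{-1/2}$. The minimax error is of order $1/m$. We determine what it costs to close this gap. Consider algorithms that make $r$ passes with $s\gtrsim\log n$ bits of memory per object and that, like counting, are insensitive to the order of the data. Up to logarithmic factors, their optimal error is

$$\max\Big\{\frac1m,\ \min\Big\{\frac{1}{m^{1-2^{-r}}},\ \frac{1}{s\,m^{1-2^{1-r}}}\Big\}\Big\}.$$

In particular, counting is optimal in one pass until the memory reaches $n\sqrt m$ bits. We also show that, on data in worst-case order, an arbitrary algorithm can save at most one pass over this tradeoff. With near-linear memory and $m=n^a$, $0<a<1$, reaching the minimax error up to logarithmic factors takes $\log_2\log n-\log_2\log\log n+O(1)$ passes.

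## 1. Introduction

Game results, clicks and purchases all produce binary comparisons from which a total order has to be inferred. Typically the pairs cannot be chosen, each pair is seen at most once, and some outcomes are wrong. Wauthier, Jordan and Jojic (2013) showed that a very simple method is useful in this setting. Their Balanced Rank Estimation (BRE) sorts the objects by wins minus losses, and reaches normalized Kendall tau error $\eta$ from $O(n/\eta^2)$ random comparisons. Its scores can be updated as data arrive, and partial scores from different machines can be added in any order without locking.

This sample size is optimal in $n$ but not in $\eta$. Mao, Weed and Rigollet (2018) showed that $\Theta(n/\eta)$ comparisons are necessary and sufficient. It is natural to ask whether a better summary of the data could keep the online and distributed advantages of counting while avoiding its statistical loss.

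We show that no such summary exists when the comparisons are noisy. Up to logarithmic factors, a one-pass summary that does not depend on the order of the data needs either $n/\eta^2$ comparisons or $n/\eta$ bits. The first option is BRE. The second is enough memory to store an entire minimax-optimal sample. Nothing is gained in between.

We find the corresponding tradeoff for every number of passes and every sampling rate, up to complete tournaments. A second lower bound applies to all streaming algorithms and determines their number of passes to within one. Neither bound restricts computation time.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 gives two algorithms. Section 5 contains the matching lower bounds, which are the main contribution. Section 6 applies them to distributed ranking and Section 7 concludes. Full proofs follow the references as supplementary material.

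## 2. Preliminaries

Let $\pi^*(i)$ be the true position of object $i$, and let $n\ge4$. Each pair is measured independently with probability $q=m/n$, where $1\le m\le n$. Each measurement is independently correct with a known probability $p\in(1/2,1)$. We write $X_{ij}=1$ if $i$ is reported ahead of $j$, $X_{ij}=-1$ for the opposite report, and $X_{ij}=0$ if the pair is not measured.

Put $\theta=2p-1$ and $L=1+\log m$. The positive constants $c,C$ depend only on $p$ and may change from line to line. The loss $\mathrm{inv}(\hat\pi)$ is the number of pairs that $\hat\pi$ and $\pi^*$ order differently.

An *$r$-pass algorithm* has a state of at most $ns$ bits, $s\ge1$, and a random seed that is not counted as memory. It reads the list of measured comparisons $r$ times. It updates its state after each comparison and at the end of each pass, by arbitrary rules that may depend on the seed and the pass number. The output $\hat\pi$ is any function of the final state and the seed. The *risk* is

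$$\binom n2^{-1}\max_{\pi^*}\ \mathbb E_X\ \max_{\text{order of the list}}\ \mathbb E_{\text{seed}}\ \mathrm{inv}(\hat\pi).$$

An algorithm is *order-independent* if, for each seed and data set, its states at the ends of the passes are the same for every order of the list. BRE and all linear sketches have this property. For these algorithms the maximum over orders plays no role.

Let $R_r(m,s)$ be the least risk of any $r$-pass algorithm, and $R^{\rm ind}_r(m,s)$ the least risk of an order-independent one. Finally, define

$$\eta_r(m,s)=\max\Big\{m^{-1},\ \min\big\{m^{-(1-2^{-r})},\ s^{-1}m^{-(1-2^{1-r})}\big\}\Big\}.\tag{1}$$

## 3. Related Research

The noise model is that of Braverman and Mossel (2008). Mao et al. (2018) found its minimax rate under partial observation. They also gave a multistage algorithm that nearly attains this rate in $O(\log\log n)$ stages when pairs are sampled with replacement. Our algorithms adapt theirs.

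Counting is known to be optimal for other criteria. These include top-$k$ recovery over a much larger model class (Shah & Wainwright, 2018) and the recovery threshold in tournaments with vanishing signal (Kunisky et al., 2024). For the Kendall tau risk at fixed $p$ it is suboptimal, and the benchmark is the following bound of Mao et al. We include a short proof in Appendix B.

**Proposition 3.1.** *Every algorithm, whatever its memory and number of passes, has risk at least $c/m$.*

**Streaming.** Chakrabarti et al. (2020) prove space lower bounds for topological sorting and feedback arc set on worst-case directed graphs, and give algorithms for tournaments and random acyclic graphs. Ghosh et al. (2026) study which tournament problems can be solved from win counts. Order-independent computation appears in Feldman et al. (2010), and the size of a summary of votes in Chevaleyre et al. (2009). Assadi et al. (2024) prove a tight $\log\log n$ pass bound for maximal independent set. We know of no earlier lower bound relating memory or passes to the statistical error of noisy sorting.

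**Techniques.** Our first lower bound starts from the principle that a short message carries little total Fisher information (Barnes et al., 2020). The difficulty is that later passes can aim their memory using what earlier passes learned from the same data. Our second lower bound uses the Hellinger distance method of Bar-Yossef et al. (2004), an inequality of Jayram (2009), and the idea of Lovett and Zhang (2023) of isolating planted items in intervals of unequal length.

## 4. Two Simple Algorithms

Both algorithms in this section are order-independent.

### 4.1. Windowed Rank Estimation

Once a rough ranking is known, comparisons between distant objects add only noise to a score. Following Mao et al., we count within shrinking windows. To keep the passes independent without repeated measurements, each pass uses its own reference set. For a large constant $C_0$, put

$$D_*=C_0r^2n\log n/m,\qquad D_0=n,\qquad D_\ell=\sqrt{D_{\ell-1}D_*}.$$

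> **Windowed Rank Estimation (WRE):** Assign the objects independently and uniformly to $2r-1$ groups $V_1,\dots,V_{r-1}$, $V_1',\dots,V_{r-1}'$ and $V_r=V_r'$. Let $U_\ell$ be the complement of $V_1\cup\dots\cup V_{\ell-1}$. Start with any ordering.
>
> In pass $\ell$, for each $i\in U_\ell$, let $W_i$ contain the other members of $V_\ell$ within $2D_{\ell-1}$ positions of $i$ in the current ordering of $U_\ell$. Reorder $U_\ell$ by the scores
> $$\hat\Pi(i)=\#\{v\in V_\ell\setminus W_i\text{ currently ahead of }i\}+\frac{|W_i|}2+\frac1{2\theta q}\sum_{v\in W_i}X_{vi}.$$
> Run the same procedure in parallel with the primed groups. Every object receives a pass-$r$ score in at least one run. Take one such score for each object, and sort.

For $r=1$ this is BRE.

**Theorem 4.1.** *WRE uses $O(n\log n)$ bits. With probability at least $1-1/n$, it inverts only pairs whose true positions differ by at most*
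$$D_r=n\,(C_0r^2\log n/m)^{1-2^{-r}}.$$

### 4.2. Stored Rank Estimation

With more memory, the last pass can store comparisons between nearby objects.

> **Stored Rank Estimation (SRE):** Run WRE with $r-1$ passes, obtaining an ordering $\tilde\pi$ and the bound $D$ of Theorem 4.1. If $r=1$, take any $\tilde\pi$ and $D=n$.
>
> Use the seed to select each pair independently with probability $\beta=\min\{1,csn/(Dm\log n)\}$. In the last pass, store the comparisons on selected pairs that are at most $2D$ apart in $\tilde\pi$. If they do not fit, enter a fixed failure state. Among the permutations that move no object more than $D$ places from $\tilde\pi$, output one that violates the fewest stored comparisons.

**Theorem 4.2.** *If $s\ge C\log n$, then SRE with $ns$ bits has risk at most*
$$\frac{C\log n}m+\frac{Cr^2\log^3n}{s\,m^{1-2^{1-r}}}.$$

WRE runs in polynomial time. We make no such claim for the last step of SRE.

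## 5. Two Lower Bounds

### 5.1. Order-Independent Algorithms

Our main result is that the better of these two algorithms is always nearly optimal.

**Theorem 5.1.** *For all $r\ge1$, $s\ge1$ and $1\le m\le n$,*
$$R_r^{\rm ind}(m,s)\ \ge\ \frac{c}{r^{12}L^4}\ \eta_r(m,s).\tag{2}$$

The argument views the data as a mixture of honest comparisons and coin flips. Moving one object a short distance reverses some honest comparisons. To first order this has the same effect as biasing the coin flips on the same pairs. An order-independent algorithm may be assumed to read coin flips first, and so it must compress them using only what it learned in earlier passes.

To quantify this, let $\tau_\ell$ measure, in total variation, how much the first $\ell$ passes notice when an object moves within an interval containing about $z$ of its opponents. We prove that, up to a factor $Cr^3L$,

$$\tau_{\ell-1}\le\frac{z+s}{w}\ \text{ at all scales}\quad\Longrightarrow\quad\tau_\ell\le\sqrt{\frac{z^2+zs}{w}}.\tag{3}$$

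The term $z^2/w$ corresponds to counting in a window of $w$ opponents, and $zs/w$ to storing $s$ of those comparisons. The essential point is that no term $z^2s/w$ appears. Such a term would require summaries aligned with the fine positions of the opponents, and the hypothesis shows that these positions are still unknown. Since the right side of (3) is at most $(z+s)/\sqrt w$, the implication can be iterated.

Theorems 4.1, 4.2 and 5.1 together give the tradeoff.

**Corollary 5.2.** *If $s\ge C\log n$, then*
$$c\,r^{-12}L^{-4}\,\eta_r(m,s)\ \le\ R_r^{\rm ind}(m,s)\ \le\ Cr^2\log^3 n\ \eta_r(m,s).$$

Only $r=O(\log\log n)$ is of interest, because $\eta_r=O(1/m)$ from then on. The two sides therefore differ by logarithmic factors.

### 5.2. Arbitrary Algorithms

A general algorithm can change what it stores in the middle of a pass, so a different argument is needed.

**Theorem 5.3.** *If $m\le n/(4r)$, then*
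$$R_r(m,s)\ \ge\ c^r\,(msL)^{-(1-2^{-r})}.\tag{4}$$

The proof draws $\pi^*$ from a hierarchy of nested blocks. The stream presents the honest comparisons of the finest level first and those of the coarsest level last, with coin flips spread throughout. The comparisons of one level cannot be picked out of the noise until the next coarser level is known. Each pass therefore resolves only one level.

**Corollary 5.4.**

*(a) If $m\le n/(4r)$ and $s\ge C\log n$, then $R^{\rm ind}_{r+1}(m,s)\le C^r\log^4 n\ R_r(m,s)$.*

*(b) Fix $0<a<1$ and $b\ge3$, and let $m=n^a$ and $s=\log^bn$. The least $r$ for which $R_r(m,s)\le(\log^bn)/m$ is $\log_2\log n-\log_2\log\log n+O(1)$.*

*Proof.* For (a), note that $\eta_{r+1}(m,s)\le\max\{1/m,(ms)^{-(1-2^{-r})}\}$, and apply Corollary 5.2, Proposition 3.1 and Theorem 5.3. For (b), WRE succeeds with $r=\lceil\log_2(\log n/\log\log n)\rceil$ when $n$ is large. Conversely, if $r\le\log_2\log n$ passes suffice, then (4) forces $m^{2^{-r}}\le(\log n)^{O(1)}$. ∎

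**Discussion.** The following statements hold up to logarithmic factors. For order-independent algorithms, memory has no effect on the $r$-pass risk between $s=\log n$ and $s=m^{2^{-r}}$. The risk then falls as $1/s$, and reaches the minimax rate at $s=m^{2^{1-r}}$. In a complete noisy tournament, for example, BRE displaces a typical object by $\sqrt n$ places. Any order-independent one-pass summary that does better needs $n^{3/2}$ bits. With near-linear memory and $m\le n/4$, BRE is optimal among all one-pass algorithms.

## 6. Extensions

The lower bounds apply to any larger model that contains ours, such as the one in which each comparison is correct with probability at least $p$. They also constrain distributed computation.

### 6.1. Distributed Ranking

Suppose that in each of $r$ rounds a coordinator broadcasts an arbitrary message. Each comparison is then mapped to an element of a commutative monoid of size at most $2^{nb}$, and the sum is returned. Retaining the $r$ sums gives an order-independent algorithm with $s=rb$. Theorem 5.1 therefore applies however the data are divided among machines, even at random.

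This covers full-batch gradient methods for the ranking SVM, or for any other pairwise loss, when gradients are summed exactly at logarithmic precision. Up to logarithmic factors, none of them beats WRE with the same number of rounds.

It also covers the $K$-machine protocol of Wauthier et al., whose $nK$ partial scores occupy $O(K\log n)$ bits per object. For $K\le\sqrt m$, no way of combining those scores improves on adding them by more than logarithmic factors.

## 7. Conclusions

We determined, up to logarithmic factors, how comparisons, memory and passes trade off for order-independent ranking. The statistical loss of counting wins is shared by every such summary of fewer than $n\sqrt m$ bits. Arbitrary algorithms facing a worst-case order can save at most one pass.

We do not know whether they can save that pass when $s$ is a power of $m$. Our lower bounds also leave out the noiseless case, and order-dependent algorithms that are promised a random order.

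# Supplementary Material

## A. Proofs of the Upper Bounds

**Proof of Theorem 4.1.** The state consists of two orderings and two integer counters per object. If $D_*\ge n$ the error bound is trivial, so assume $D_*<n$. Then $D_\ell\ge D_*$ for all $\ell$. By Chernoff's bound, with probability at least $1-1/(2n)$, each group occupies at least a $1/(4r)$ fraction of every run of at least $D_*$ consecutive true positions. Fix such groups.

Suppose that the current ordering of $U_\ell$ inverts only pairs at true distance at most $D_{\ell-1}$. Then each object is within $D_{\ell-1}$ places of its true place in $U_\ell$, so inverted pairs are at most $2D_{\ell-1}$ places apart. Hence all other members of $V_\ell\setminus W_i$ are on the correct side of $i$.

Pass $\ell$ uses pairs inside $U_\ell$. Earlier passes of the same run used only pairs with an endpoint outside $U_\ell$. Given those passes, $\hat\Pi(i)$ therefore has mean $N_\ell(i)$, the number of members of $V_\ell$ truly ahead of $i$. Since $|W_i|\le4D_{\ell-1}$ and $qD_{\ell-1}\ge\log n$, Bernstein's inequality gives, for large $C_0$,

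$$|\hat\Pi(i)-N_\ell(i)|\le C\sqrt{D_{\ell-1}\log n/q}\le D_\ell/(20r)$$

except with probability $n^{-4}$. Objects at true distance more than $D_\ell$ have values of $N_\ell$ more than $D_\ell/(4r)$ apart, so they are ordered correctly. Both runs estimate the same $N_r$. A union bound over objects, passes and runs finishes the proof. ∎

**Proof of Theorem 4.2.** On the event of Theorem 4.1, $\pi^*$ is among the candidate permutations, and all stored pairs have true distance at most $4D$. The expected number of selected, measured pairs at true distance at most $4D$ is at most $4D\beta m\le4csn/\log n$. For small $c$ they fit in memory, except with probability $1/n$.

All candidates agree on pairs more than $2D$ apart in $\tilde\pi$. So the output violates no more comparisons than $\pi^*$ does, counted over all selected pairs. By Chernoff's method, a fixed permutation with $k$ inversions has this property with probability at most

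$$\big(1-\beta q(\sqrt p-\sqrt{1-p})^2\big)^k.$$

A union bound over the $n!$ permutations shows that $\mathrm{inv}(\hat\pi)\le Cn\log n/(\beta q)$, except with a further probability $1/n$. The failure events add at most $3/n\le3/m$ to the risk. Substituting $\beta$ and $D$ gives the result. ∎

## B. Proof of Theorem 5.1

### B.1. Moving one object

Let $u_1,\dots,u_n$ be independent and uniform on $[0,1)$, and let $\pi^*$ sort them. We bound the average risk under this prior, so we may fix the seed.

Generate the data as follows. Independently, each pair is *honest* with probability $\theta q$, is of *class $\ell$* with probability $(1-\theta)q/r$ for each $\ell=1,\dots,r$, and is otherwise unmeasured. Honest pairs report the truth. Pairs in a class report a fair coin flip. This gives the law of Section 2.

A *scale* is a number $\delta=2^{-d}$ with integer $d\ge0$. Its *cells* are the dyadic intervals of length $\delta$, and $I(x)$ is the cell containing $x$. We write $z=m\delta$.

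Choose an object $i$ uniformly. Obtain $u'$ from $u$ by redrawing $u_i$ uniformly in $I(u_i)$, so that $(u,u')$ is exchangeable. Let $B$ be the set of $v\ne i$ with $u_v$ between $u_i$ and $u_i'$. Then

$$\mathbb E|B|=(n-1)\delta/3,\qquad \mathbb E|B|^2\le(1+n\delta)\,\mathbb E|B|.$$

Let $\Delta$ be the total variation distance between the laws of the output under $u$ and $u'$. For $v\in B$, the two probabilities of misordering $\{i,v\}$ sum to at least $1-\Delta$. Hence

$$\mathbb E\,\mathrm{inv}(\hat\pi)\ge\frac n4\,\mathbb E\big[|B|(1-\Delta)\big].\tag{5}$$

**Proof of Proposition 3.1.** Present the pairs in a fixed order. Only honest pairs between $i$ and $B$ distinguish $u$ from $u'$, so $\Delta\le\theta q|B|$. The expectation in (5) is then at least $(1-\theta-m\delta)\mathbb E|B|$. Take the largest scale with $m\delta\le(1-\theta)/2$. ∎

Now let the algorithm be order-independent. Let $M_j$ be its state after pass $j$, with $M_0$ the initial state. Define

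$$O_\ell=\big(M_1,\dots,M_\ell;\ \text{the pairs and outcomes of each of the classes }\ell+1,\dots,r\big).$$

Given $(i,u,u')$ and $t\in[0,1]$, let each honest pair between $i$ and $B$ independently follow $u'$ with probability $t$, and $u$ otherwise. Write $\mathbb E_t$ for the resulting conditional expectation and $P_t^\ell$ for the law of $O_\ell$. Put

$$\tau_\ell(\delta)=\mathbb E\max_{t}\mathrm{TV}(P_0^\ell,P_t^\ell).$$

Plain $\mathbb E$ and $\mathbb P$ refer to $t=0$ and include the average over $(i,u,u')$.

**Lemma B.1.** *Let $1\le\ell\le r$ and $0<w\le m$. Suppose that $\tau_{\ell-1}(\delta)\le(z+s)/w$ at every scale with $z\ge1$. Then at every such scale*
$$\tau_\ell(\delta)\le\Gamma\sqrt{z(z+s)/w},\qquad\text{where }\Gamma=Cr^3L\ge1.$$

**Proof of Theorem 5.1.** Since $\tau_0=0$, the hypothesis of the lemma holds with $w_0=m$. Its conclusion gives the next hypothesis with $w_\ell=\sqrt{w_{\ell-1}}/\Gamma$. Put $W=m^{2^{1-r}}$. Then $w_{r-1}\ge W/\Gamma^2$, and so

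$$\tau_r(\delta)\le\Gamma^2\sqrt{z(z+s)/W}.$$

Let $z_0=10^{-5}\Gamma^{-4}\min\{\sqrt W,W/s\}$. If $z_0\ge2$, choose the scale with $z_0/2<z\le z_0$. Then $\mathbb E\Delta^2\le\tau_r(\delta)\le1/100$. Since $n\delta\ge1$, we have $\mathbb E|B|^2\le(n\delta)^2$, and therefore $\mathbb E[|B|\Delta]\le n\delta/10$. Also $\mathbb E|B|\ge n\delta/4$. By (5), the risk is at least $cz_0/m$.

Together with Proposition 3.1, this gives risk at least $c\max\{1,z_0\}/m$ in all cases, which implies (2). ∎

### B.2. A vector inequality

The next lemma bounds a sum of dependent terms by conditioning on one coordinate's complement at a time.

**Lemma B.2.** *Let $a_v$ be finitely many random vectors with Gram matrix at most $4\,\mathrm{Id}$, and let $\xi_v\in\{0,1\}$ be random. Suppose the $\sigma$-field $\mathcal F_v$ determines all the vectors and all $\xi_{v'}$ with $v'\ne v$. Put $\bar\xi_v=\mathbb E[\xi_v\mid\mathcal F_v]$. Then*
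$$\mathbb E\Big\|\sum_v\xi_va_v\Big\|\le4\,\mathbb E\Big(\sum_v\xi_v\|a_v\|^2\Big)^{1/2}+\sqrt8\ \mathbb E\Big(\sum_v\bar\xi_v^2\Big)^{1/2}.$$

*Proof.* Let $b_v=(a_v,\|a_v\|e_v)$, where the $e_v$ are orthonormal. These vectors have Gram matrix at most $8\,\mathrm{Id}$. Put $V=\sum_v\xi_vb_v$, so that $\|V\|^2\ge\sum_v\xi_v\|a_v\|^2$.

Let $N$ and $N_v$ be the unit vectors in the directions of $V$ and $V-\xi_vb_v$, with zero assigned to the zero vector. If $V=0$, all of these vanish. Otherwise $\|N-N_v\|\le2\xi_v\|b_v\|/\|V\|$. Since $\langle b_v,N_v\rangle$ is $\mathcal F_v$-measurable,

$$\mathbb E\|V\|=\mathbb E\sum_v\xi_v\langle b_v,N\rangle=\mathbb E\Big\langle\sum_v\bar\xi_vb_v,N\Big\rangle+\mathbb E\sum_v(\xi_v-\bar\xi_v)\langle b_v,N-N_v\rangle.$$

The first integrand on the right is at most $\sqrt8\,\|\bar\xi\|$. The second is at most $4\sum_v\xi_v\|a_v\|^2/\|V\|\le4(\sum_v\xi_v\|a_v\|^2)^{1/2}$. ∎

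### B.3. Proof of Lemma B.1

**Step 1: Earlier passes leave positions uncertain.** For a cell $I$, let

$$\rho_v(I)=\mathbb P(u_v\in I\mid O_{\ell-1},u_{-v}),\qquad\rho_v=\rho_v(I(u_v)).$$

We claim that for $0<\lambda\le1$,

$$\mathbb P(\rho_i>\lambda)\le8(z/\lambda+s)/w.\tag{6}$$

This is trivial if $\lambda<2\delta$. Otherwise take a scale $\delta'\in[2\delta/\lambda,4\delta/\lambda)$, and let $u_i''$ be a redraw of $u_i$ at that scale. Let $S$ be the union of the $\delta$-cells with $\rho_i(I)>\lambda$.

The length of $S$ is at most $\delta\rho_i(S)/\lambda$, so $\mathbb P(u_i''\in S)\le\frac12\mathbb P(u_i\in S)$. On the other hand, $S$ is determined by $(i,O_{\ell-1},u_{-i})$. By exchangeability, the two probabilities differ by at most $\tau_{\ell-1}(\delta')$. Thus $\mathbb P(u_i\in S)\le2\tau_{\ell-1}(\delta')$, which gives (6).

Integrating the minimum of (6) and $1$, and using $z/w\ge1/m$, we obtain

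$$\mathbb E\min\{\rho_i,\beta\}\le8(zL+s\beta)/w\qquad(0<\beta\le1).\tag{7}$$

**Step 2: Transfer to coin flips.** Let $G$ be the graph of class-$\ell$ pairs and $Y\in\{\pm1\}^G$ their outcomes. Let $Y_i=(X_{iv})_v$ be the vector of outcomes at $i$, indexed by its neighbours in $G$. Let $\xi$ be the indicator vector of $B$ on these neighbours.

Let $f$ be the indicator of an event determined by $O_\ell$. Let $f_v^\pm$ be its $\mathbb E_t$-mean when $\{i,v\}$ is set to be honest with outcome $X_{iv}=\pm1$. By order independence, $O_\ell$ is unchanged if that pair is instead of class $\ell$ with the same outcome. Therefore

$$\Big|\frac{d}{dt}\mathbb E_tf\Big|=\theta q\Big|\sum_{v\in B}(f_v^+-f_v^-)\Big|=\frac{2\theta r}{1-\theta}\,\big|\mathbb E_t[f\,\langle\xi,Y_i\rangle]\big|.$$

Let every pass read class $\ell$ first and then the remaining pairs, each part in a fixed order. Let $A_j$ be the state in pass $j$ just after class $\ell$. Let $\mathcal G_j$ be generated by $i,u,u'$, the types of all pairs, all outcomes outside $G$, and $A_1,\dots,A_j$. Then $\mathcal G_j$ determines $M_1,\dots,M_j$, and $\mathcal G_\ell$ determines $O_\ell$. With $\mu=\mathbb E_t[Y_i\mid\mathcal G_\ell]$, it follows that

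$$\max_t\mathrm{TV}(P_0^\ell,P_t^\ell)\le Cr\int_0^1\mathbb E_t|\langle\xi,\mu\rangle|\,dt.\tag{8}$$

**Step 3: Reuse of the data.** Given $\mathcal G_0$, the vector $Y$ is uniform. Given $\mathcal G_j$, it is uniform on

$$\Omega_j=\{y:\ \text{for all }k\le j,\text{ reading }y\text{ from state }M_{k-1}\text{ in pass }k\text{ leads to }A_k\}.$$

The set $\Omega_j$ is a function of $(G,Y,M_1,\dots,M_{j-1})$. Its law given $\mathcal G_{j-1}$ depends only on $(\Omega_{j-1},M_{j-1})$. Neither dependence involves $u,u'$ or $t$.

Let $C_j$ be the average of $y_iy_i^\top$ over $\Omega_j$. This is a matrix martingale with $C_0=\mathrm{Id}$. Let $Q_j$ project onto the eigenspaces of $C_j$ with eigenvalue greater than $4$. Set $F_j=Q_jC_jQ_j$ for $j<\ell$, and $F_\ell=\mu\mu^\top$. Then $F_0=0$ and $F_j\preceq C_j$. For $1\le j\le\ell$ define

$$\bar F_j=\mathbb E_t[F_j\mid\mathcal G_{j-1}]\preceq C_{j-1},\qquad\Sigma_j=(\mathrm{Id}-Q_{j-1})\bar F_j(\mathrm{Id}-Q_{j-1})\preceq4\,\mathrm{Id}.$$

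Each $\Sigma_j$ is a function of $(i,O_{\ell-1})$, and this function does not depend on $u,u',t$.

Write $\|\xi\|_F=(\xi^\top F\xi)^{1/2}$. The vector $\xi$ is $\mathcal G_0$-measurable. Apply Jensen's inequality, and then the triangle inequality to $\xi=Q_{j-1}\xi+(\mathrm{Id}-Q_{j-1})\xi$, to get

$$\mathbb E_t\|\xi\|_{F_j}\le\mathbb E_t\|\xi\|_{\bar F_j}\le\mathbb E_t\|\xi\|_{F_{j-1}}+\mathbb E_t\|\xi\|_{\Sigma_j}.$$

Summing over $j$,

$$\mathbb E_t|\langle\xi,\mu\rangle|\le\sum_{j=1}^\ell\mathbb E_t\|\xi\|_{\Sigma_j}.\tag{9}$$

**Step 4: Memory bounds the trace.** Let $\kappa_{ij}$ be the relative entropy, with respect to uniform signs, of the law of $y_i$ when $y$ is uniform on $\Omega_j$. Pinsker's inequality and subadditivity of entropy give $\operatorname{tr}F_\ell\le2\kappa_{i\ell}$.

For $j<\ell$, let $d$ be the rank of $Q_j$, so that $d\le\operatorname{tr}F_j/4$. For uniform signs $y$ and a standard Gaussian vector $g$,

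$$\mathbb E_y\,e^{\|Q_jy\|^2/4}=\mathbb E_{y,g}\,e^{\langle Q_jg,y\rangle/\sqrt2}\le\mathbb E_g\,e^{\|Q_jg\|^2/4}=2^{d/2}.$$

The variational formula for relative entropy gives $\operatorname{tr}F_j/4\le\kappa_{ij}+d/2$, and hence $\operatorname{tr}F_j\le8\kappa_{ij}$.

Each pair has two endpoints, so Shearer's inequality gives $\sum_i\kappa_{ij}\le2\log(2^{|G|}/|\Omega_j|)$. The mean of this logarithm is the entropy of $A_1,\dots,A_j$ given $\mathcal G_0$, which is at most $rns$. At $t=0$ the data are independent of $i$. Therefore

$$\mathbb E\operatorname{tr}\Sigma_j\le\mathbb E\operatorname{tr}F_j\le16rs.\tag{10}$$

**Step 5: The summary is not aligned with $B$.** Fix $j$ and write $\Sigma=\Sigma_j$. Let $K_v$ be the number of $G$-neighbours of $v$ that lie in its cell. It is binomial with mean at most $z$.

Apply Lemma B.2 for each $i$, with the columns of $\Sigma^{1/2}$ as vectors and $\mathcal F_v=\sigma(O_{\ell-1},u_{-v},u_i')$. For non-neighbours of $i$ we take $a_v=0$ and $\xi_v=0$.

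For the first term of that lemma, put $T(I)=\sum_{v:\,u_v\in I}\Sigma_{vv}$ and $T=T(I(u_i))$. Then $\sum_v\xi_v\Sigma_{vv}\le T\le4K_i$. Each $T(I)$ is determined by $(i,O_{\ell-1},u_{-i})$, so

$$\mathbb E[T/\rho_i]\le\mathbb E\sum_IT(I)=\mathbb E\operatorname{tr}\Sigma.$$

Split according to whether $\rho_i\le\beta$, where $\beta=\min\{1,z/s\}$. By Cauchy–Schwarz, (6), (7) and (10),

$$\mathbb E\sqrt T\le\sqrt{\mathbb E\operatorname{tr}\Sigma\cdot\mathbb E\min\{\rho_i,\beta\}}+\sqrt{4z\,\mathbb P(\rho_i>\beta)}\le C\sqrt{rLzs/w}.$$

For the second term, $\bar\xi_v\le\mathbf 1(\{i,v\}\in G)\,\rho_v(I(u_i))$. Conditioning on $\mathcal F_v$ shows that, for each fixed $i$,

$$\mathbb E\,\bar\xi_v^2\le\mathbb E\big[\rho_v\,\mathbf 1(\{i,v\}\in G,\ u_v\in I(u_i))\big].$$

Summing over $v$ and averaging over $i$ gives $\mathbb E\sum_v\bar\xi_v^2\le\frac1n\sum_v\mathbb E[\rho_vK_v]$. Moreover $\mathbb E(K_v-2z-L)_+\le\mathbb Ee^{K_v-2z-L}\le1/m$. By (7) with $\beta=1$,

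$$\mathbb E\sum_v\bar\xi_v^2\le(2z+L)\,\mathbb E\rho_i+1/m\le CL^2z(z+s)/w.$$

Lemma B.2 now yields

$$\mathbb E\|\xi\|_\Sigma\le C\sqrt r\,L\sqrt{z(z+s)/w}.\tag{11}$$

**Step 6: General $t$.** Given $(i,u,u')$, the quantity $\phi=\|\xi\|_\Sigma$ is a function of $O_{\ell-1}$, and $\phi^2\le4K_i$. The law of $K_i$ does not depend on $t$. Cauchy–Schwarz, applied to the positive part of $P_t^{\ell-1}-P_0^{\ell-1}$, gives

$$\mathbb E_t\phi-\mathbb E_0\phi\le\big(\mathbb E_t\phi^2\cdot\mathrm{TV}(P_0^{\ell-1},P_t^{\ell-1})\big)^{1/2}.$$

The mean of the right side is at most $\sqrt{4z\,\tau_{\ell-1}(\delta)}\le2\sqrt{z(z+s)/w}$. So (11) holds for every $t$, with a larger constant. Substituting into (9) and (8) proves the lemma. ∎

## C. Proof of Theorem 5.3

Notation in this appendix is independent of Appendix B. We use the Hellinger distance $H$, defined by $H^2(P,Q)=1-\sum\sqrt{PQ}$. It satisfies $\mathrm{TV}\le\sqrt2H$ and $H^2\le\mathrm{KL}/2$, and $H^2$ is convex. We construct a random ranking and a random order, so we may again fix the seed.

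For a large constant $C_1$, put

$$A=C_1^rmsL,\qquad k_\ell=\lceil A^{2^{-\ell}}\rceil,\qquad K_\ell=k_1\cdots k_\ell\qquad(1\le\ell\le r).$$

Then $k_\ell K_\ell\ge A$ and $K_r\le2^rA^{1-2^{-r}}$. It suffices to show that the risk is at least $c^r/K_r$. By Proposition 3.1 we may assume $K_r\le m$.

### C.1. The ranking and the stream

Number the objects $0,\dots,n-1$ around a cycle, and put $k_{r+1}=1$. Give each object $v$ a label $x_v$ of $r+1$ symbols, all independent. Symbol $\ell$ is $*$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,k_\ell\}$.

Object $v$ *survives level* $\ell\le r$ if, for each $a\le\ell$, its $a$-th symbol is not $*$ and no other object within cyclic distance $K_a/8$ shares its first $a$ symbols. The survivors with a given prefix of length $\ell$ form a *level-$\ell$ block*. Members of such a block are more than $K_\ell/8$ apart on the cycle, so there are at most $8n/K_\ell$ of them.

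If an object fails to survive some level, replace its symbols from the first such level onward by $*$. Let $\pi^*$ sort the resulting labels lexicographically, with $*$ last and ties broken by index. The *level of a pair* is one plus the number of levels at which its endpoints share a block.

Assign each pair $e=\{v,v'\}$ an independent uniform *segment* $h(e)\in\{1,\dots,r+1\}$, and give it the time

$$T_e=r+1-h(e)+\frac{(v+v')\bmod n}{n}.$$

Comparisons are read in order of time, with ties broken in a fixed way. Thus segment $r+1$ comes first and segment $1$ comes last.

Put $\nu=(1-\theta)q/(1-\theta q)$ and $\gamma=(r+1)\theta q\le1/2$. First draw each $X_e$ as *noise*, equal to $\pm1$ with probability $\nu/2$ each and to $0$ otherwise. Then, if $h(e)$ equals the level of $e$, overwrite $X_e$ by the correct outcome with probability $\gamma$.

Averaged over $h$, each pair is independently overwritten with probability $\theta q$. It is then wrong with probability $(1-p)q$ and correct with probability $pq$, as the model requires. Given $h$ and the labels, the entries $X_e$ are still independent.

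The *transcript* is the sequence of states at all segment boundaries in all passes.

### C.2. Planting a few comparisons

Fix the times and a product law $P$ for the entries. For $d\ge0$, let $I_d(e)$ be the dyadic interval of length $2^{-d}$ containing $T_e$. Let $J_d(e)$ be the mutual information under $P$ between $X_e$ and the $2r$ states at the two ends of $I_d(e)$ in all passes. The entries are independent and there are $(r+1)2^d$ such intervals, so

$$\sum_eJ_d(e)\le(r+1)2^d\cdot2rns.\tag{12}$$

**Lemma C.1.** *Let $Z$ be a set of pairs with distinct times, each distributed as noise under $P$. Let $P_Z$ be obtained by fixing their entries to prescribed signs. For $e\in Z$, let $d(e)$ be the least $d$ for which $I_d(e)$ contains no other time from $Z$. Then the transcript laws satisfy*
$$H^2(P,P_Z)\le\frac4\nu\sum_{e\in Z}J_{d(e)}(e).$$

*Proof.* The intervals $I_{d(e)}(e)$ are disjoint. Extend them to a partition that refines the segments, and enlarge the transcript by the states at all its boundaries. This can only increase $H$.

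The event that the enlarged transcript takes a given value is an intersection of events, one for each interval. Each involves only the entries in that interval and the states at its ends. Hence $J_{d(e)}(e)$ is also the information between $X_e$ and the whole enlarged transcript. Since each sign has probability $\nu/2$, we get $H^2(P,P_{\{e\}})\le J_{d(e)}(e)/\nu$.

The rest is the argument of Jayram (2009). For disjoint $S,S'\subseteq Z$, the same factorization gives $P_SP_{S'}=P\,P_{S\cup S'}$ pointwise on transcripts. So $H(P_S,P_{S'})=H(P,P_{S\cup S'})$. Since $H$ is a Euclidean distance, any disjoint $S_1,\dots,S_t$ satisfy

$$\sum_{j<k}H^2(P,P_{S_j\cup S_k})\le t\sum_jH^2(P,P_{S_j}).$$

For even $t$, merging the sets along a random perfect matching therefore increases $\sum_jH^2(P,P_{S_j})$ by a factor of at most $t/(t-1)$ on average. Start with singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

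### C.3. One level per pass

Choose an object $i$ uniformly, and an independent uniform $y\in\prod_{\ell\le r}\{1,\dots,k_\ell\}$. Call $y$ *free* if, for every $a\le r$, no other object within distance $K_a/8$ of $i$ has prefix $y_{\le a}$. Let $B_\ell$ be the level-$\ell$ block with prefix $y_{\le\ell}$, computed with $i$ removed.

Suppose $y$ is free. Giving $i$ the label $(y,1)$, or any label that starts with $(y_{<a},*)$, does not affect the survival of other objects. Given $h$ and the other labels, define three laws for the entries of segment $a$. They differ only on pairs containing $i$.

- Law $+$ is the law of segment $a$ when $x_i=(y,1)$.
- Law $*$ is its law when $x_i$ starts with $(y_{<a},*)$.
- Law $0$ makes all pairs containing $i$ noise.

A *scenario* $\sigma\in\{+,*,0\}^{r+1}$ chooses one law for each segment, and the segments are drawn independently. The label $(y,1)$ produces the scenario $+^{r+1}$. A label starting with $(y_{<\ell},*)$ produces $(+^{\ell-1},*,0,\dots,0)$. Indeed, its pairs of level below $\ell$ are the same as for $(y,1)$, with the same orientations, and it has no pairs of level above $\ell$.

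For a Hellinger distance between two scenarios, write $\|H\|=(\mathbb E[\mathbf 1(y\text{ free})H^2])^{1/2}$. The mean is over $i$, $y$, $h$ and the other labels. Put $\varepsilon=2^{-2r-10}$.

**Lemma C.2.** *If $C_1$ is large, then for every $\ell\le r$ and every suffix $\omega$, the transcripts under $(+^{\ell-1},*,0,\dots,0)$ and $(+^{\ell-1},*,\omega)$ satisfy $\|H\|\le\varepsilon$.*

*Proof.* Let $P$ be the first scenario. The second is a mixture of laws $P_Z$, where $Z$ contains each pair $\{i,v\}$, $v\in B_\ell$, independently with probability at most $\gamma$. Within a segment, the times of these pairs are more than $K_\ell/(8n)$ apart.

Put $w=8(r+1)m/K_\ell$, so that $w\ge1$ and $w\ge8\gamma n/K_\ell$. A union bound gives $\mathbb P(e\in Z,\ d(e)>d)\le\gamma w2^{-d}$. Consequently $\mathbb P(e\in Z,\ d(e)=d)\le2\gamma w2^{-d}$ for all $d\ge0$.

Let $D=\lceil\log_2(2w^2/\varepsilon^2)\rceil=O(rL)$. Some $d(e)$ exceeds $D$ with probability at most $w^22^{-D}\le\varepsilon^2/2$. By convexity and Lemma C.1,

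$$H^2\le\frac{\varepsilon^2}2+\frac{8\gamma w}\nu\sum_{d=0}^D2^{-d}\sum_{v\in B_\ell}J_d(\{i,v\}).$$

Here $J_d$ is computed under the true law for a label $x_i$ starting with $(y_{<\ell},*)$. That law is defined whether or not $y$ is free, and it does not involve $y_\ell$. Averaging over $y_\ell$ therefore bounds the inner sum by $k_\ell^{-1}\sum_{v\ne i}J_d(\{i,v\})$.

The remaining average is over the original construction, conditioned on the first $*$ of $x_i$ being in place $\ell$. That event has probability $2^{-\ell}$, so removing the conditioning costs a factor of at most $2^\ell$. Averaging over $i$ and using (12),

$$\|H\|^2\le\frac{\varepsilon^2}2+\frac{8\gamma w}{\nu}(D+1)\frac{2^\ell}{k_\ell}\,4r(r+1)s\le\frac{\varepsilon^2}2+\frac{C^rmsL}{k_\ell K_\ell}.$$

The constant $C$ does not depend on $C_1$, and $k_\ell K_\ell\ge C_1^rmsL$. ∎

For $1\le\ell\le r$, let $\Pi_\ell$ be the transcript up to the moment in pass $\ell$ when segment $\ell$ is about to be read. Let $\Pi_0$ be empty and $\Pi_{r+1}$ the whole transcript.

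Segment $\ell$ is not read between the end of $\Pi_{\ell-1}$ and the end of $\Pi_\ell$. Transcript probabilities factor over segments. So if two scenarios differ only in segment $\ell$, their likelihood ratio on $\Pi_\ell$ is a function of $\Pi_{\ell-1}$, and

$$H\text{ on }\Pi_\ell\ =\ H\text{ on }\Pi_{\ell-1}.\tag{13}$$

For $1\le\ell\le r$, let $\Delta_\ell$ be the largest value of $\|H\|$ on $\Pi_\ell$ between two scenarios that begin with $+^{\ell-1}$. Put $\Delta_0=0$. Omitting the common prefix, connect two such scenarios by

$$(\sigma_\ell,\omega)\to(*,\omega)\to(*,0,\dots,0)\to(*,\omega')\to(\sigma_\ell',\omega').$$

The outer steps cost at most $\Delta_{\ell-1}$ each, by (13). The inner steps cost at most $\varepsilon$ each, by Lemma C.2. Thus $\Delta_\ell\le2\Delta_{\ell-1}+2\varepsilon$, and $\Delta_r\le2^{r+1}\varepsilon$.

The labels $(y,1)$ and $(y,*)$ produce scenarios that differ only in segment $r+1$. By (13), their full transcripts satisfy

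$$\|H\|\le\Delta_r\le2^{-r-9}.\tag{14}$$

### C.4. Counting inversions

Let $F$ consist of the members $v$ of $B_r$ that have last symbol $1$ and $v>i$, or last symbol $*$ and $v<i$. When $y$ is free, the order of $i$ and each $v\in F$ differs between the labels $(y,1)$ and $(y,*)$. Also $|F|\le8n/K_r$.

At least $n/2$ objects $v$ are farther than $K_r/8$ from $i$. Each has prefix $y$ and the required last symbol with probability $2^{-r-1}/K_r$. Given this, a third object prevents $y$ from being free, or $v$ from surviving, with probability at most $2\sum_a(K_a/4)2^{-a}/K_a\le1/2$. Hence

$$\mathbb E\big[\mathbf 1(y\text{ free})|F|\big]\ge2^{-r-3}n/K_r.$$

Let $\mathrm{TV}$ be the distance between the output laws under the two labels. By (14),

$$\mathbb E\big[\mathbf 1(y\text{ free})|F|(1-\mathrm{TV})\big]\ge\big(2^{-r-3}-8\sqrt2\cdot2^{-r-9}\big)\frac n{K_r}\ge2^{-r-4}\frac n{K_r}.$$

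With probability $2^{-r}$, the first $r$ symbols of $x_i$ contain no $*$. They are then distributed as $y$, and the two last symbols are equally likely. The two-point argument used for (5) gives $\mathbb E\,\mathrm{inv}(\hat\pi)\ge2^{-2r-6}n^2/K_r$. The risk is therefore at least $c^r/K_r$, which proves Theorem 5.3. ∎
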